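# Computational limits of fitting extreme-value models to pairwise tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilities of multivariate failure sets can be estimated by fitting a max-linear model that reproduces the tail pairwise dependence matrix (TPDM) of the data. We determine how accurately this can be done in polynomial time from $n$ observations of a $d$-variate max-stable vector, with any number of factors. The answer changes abruptly when $d$ passes $n$. For $d=n^\gamma$ with $\gamma<1$, the error decays like a power of $n$. For $\gamma>1$ it still does so if computing time is unlimited. In polynomial time, however, the optimal rate is $(\log n)^{-2}$ for the TPDM and $(\log n)^{-1}$ for bivariate failure probabilities. An explicit estimator attains both rates. The lower bounds assume only that one-way functions exist, and they extend to every max-stable fit that can be simulated efficiently. An efficient algorithm that receives the TPDM without the data cannot guarantee even a small constant error.

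## 1 Introduction

Many questions about risk concern the probability that a random vector $X\in[0,\infty)^d$ falls into a failure region far from the observed data. Its components may be losses on assets or wind speeds at weather stations. A fitted extreme-value model answers such questions coherently and allows one to simulate new extreme events. A minimal demand on the model is that it reproduces the tail dependence of every pair of components.

A common summary of this dependence is the *tail pairwise dependence matrix* (TPDM) of Larsson and Resnick (2012) and Cooley and Thibaud (2019). Every TPDM $\Sigma$ is completely positive: $\Sigma=AA^T$ for a non-negative matrix $A$. Such a matrix defines a *max-linear model*, in which failure probabilities are easy to compute. These models are dense among max-stable distributions (Fougères et al., 2013).

Kiriliouk and Zhou (2022) turn this into an estimation method. They estimate the TPDM and decompose it with a fast algorithm that may overestimate its diagonal. They report that exact decompositions become difficult to find beyond about thirty dimensions, and they suggest that a better estimator of the TPDM could help. This raises a question about all methods of this kind: how well can any efficient procedure fit a valid model to the pairwise tail dependence of high-dimensional data?

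Existing results do not settle the question. Many low-dimensional margins can be estimated simultaneously (Bücher et al., 2026), but the estimates need not come from a common model. Boulin and Bücher (2025) estimate high-dimensional factor models under structural assumptions, and Ghita et al. (2026) factorize large TPDMs numerically. It is NP-hard to decide whether a matrix is completely positive (Dickinson and Gijben, 2014), or whether it is a matrix of tail dependence coefficients (Janßen et al., 2023). These hardness results do not cover a statistician who tolerates some error and also holds a sample from a valid model.

We answer the question for $n$ observations in dimension $d=n^\gamma$, $\gamma\neq1$. The table shows the worst-case error, taken uniformly over all pairs.

| | TPDM | Bivariate failure probabilities |
|---|---|---|
| Unlimited time, any $\gamma$ | $O(n^{-c})$ | $O(\sqrt{\log n/n})$ |
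| Polynomial time, $\gamma<1$ | $O(n^{-c})$ | $O(n^{-c})$ |
| Polynomial time, $\gamma>1$ | $\asymp(\log n)^{-2}$ | $\asymp(\log n)^{-1}$ |

The last row is the main result. Its lower bounds assume that one-way functions exist, which is the basic assumption of cryptography. We also show that this assumption is necessary if the hard models are to be generated efficiently. Gaps between statistical and computational accuracy are known in other problems, such as sparse principal component analysis (Berthet and Rigollet, 2013). Here the gap separates a polynomial rate from a logarithmic one.

No such barrier arises in ordinary multivariate statistics, where the empirical distribution is itself a valid model and matches all bivariate margins. An extreme-value model must also be homogeneous, which ties different threshold levels together. We use a chain of pairwise constraints to force any accurate fit to contain factors that the sample has not revealed, and we arrange that writing down such a factor amounts to forging a digital signature.

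The use of signatures comes from work on private synthetic data by Dwork et al. (2009). Ullman and Vadhan (2011) combined signatures with probabilistically checkable proofs to treat two-way margins, and Section 3 adapts their argument. In their setting, privacy forbids copying the observations. Here copying is allowed, and the new step is to show that homogeneity makes it insufficient. The repeated halving used for this step is related to the recursive examples for dimension reduction in $L_1$; see Regev (2013).

Section 2 fixes the notation. Section 3 treats algorithms that see only the TPDM. Section 4 gives the estimators and the main lower bound, and Section 5 concludes. All proofs are in the supplement.

## 2 Pairwise tail dependence and its approximation

### 2.1 Max-stable vectors and the max-linear model

Let $\mathcal M_d$ be the class of $d$-variate max-stable distributions with Fréchet(2) margins, $\mathbb P[X_j\le x]=\exp(-x^{-2})$. The choice of tail index is immaterial, because the TPDM is invariant under power transformations (Kiriliouk and Zhou, 2022, Proposition 2.1).

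Such a vector is the componentwise maximum of a Poisson process whose intensity is the *exponent measure* $\nu$. In polar coordinates with respect to any norm,
$$\nu(dr,dw)=2r^{-3}\,dr\,H(dw),\qquad \int w_j^2\,dH=1,$$
where $H$ is the *angular measure* (de Haan and Ferreira, 2006). Define
$$\sigma_{jk}=\int w_jw_k\,dH,\qquad \ell_{jk}(s,t)=\int\max(sw_j^2,tw_k^2)\,dH .$$
The TPDM is $\Sigma=(\sigma_{jk})$. The functions $\ell_{jk}$ give the bivariate failure probabilities:
$$\mathbb P[X_j>x\text{ or }X_k>y]=1-\exp\{-\ell_{jk}(x^{-2},y^{-2})\}.$$

A non-negative $d\times q$ matrix $A$ defines the max-linear model $Y_j=\max_l a_{jl}Z_l$, with independent Fréchet(2) factors $Z_l$. Its TPDM is $AA^T$, and
$$\ell^A_{jk}(s,t)=\sum_{l=1}^q\max(sa_{jl}^2,ta_{kl}^2).$$

### 2.2 The error of a fit

We use the two losses
$$L_\Sigma(A)=\max_{j,k}\big|(AA^T)_{jk}-\sigma_{jk}\big|,\qquad 
L_{\max}(A)=\max_{j,k}\sup_{s,t\in[0,1]}\big|\ell^A_{jk}(s,t)-\ell_{jk}(s,t)\big|.$$
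Both maxima include $j=k$. Since $\ell_{jk}$ is homogeneous and lies in $[1,2]$ when $\max(s,t)=1$, the loss $L_{\max}$ is within a factor two of the largest *relative* error in the exponent measure of these failure regions.

**Lemma 2.1.** *If $L_{\max}(A)\le1$, then $L_\Sigma(A)\le5\sqrt{L_{\max}(A)}$.*

### 2.3 Efficient procedures

A *fitting procedure* maps independent observations $X_1,\dots,X_n$ to a non-negative matrix with $d$ rows and any number of columns. It is *efficient* if it is a possibly randomized algorithm that runs in time polynomial in $n$ and $d$, reads the data to polynomially many binary digits, and returns rational entries. For the explicit estimators below, rounding errors can be made exponentially small and are ignored.

A *one-way function* is a polynomial-time computable function that no randomized polynomial-time algorithm can invert, on the image of a uniform $\lambda$-bit input, except with negligible probability. *Negligible* means eventually smaller than every negative power of $\lambda$.

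"With high probability" means with probability tending to one as $n\to\infty$, uniformly over the stated dimensions and distributions.

## 3 Decomposing the TPDM without the data

### 3.1 Hardness of approximate decomposition

The approximate decompositions of Kiriliouk and Zhou (2022) have $d$ columns, match the off-diagonal entries of $\Sigma$, and may enlarge its diagonal. Our first result allows more freedom in all three respects.

**Theorem 3.1.** *Assume that one-way functions exist. There is $\varepsilon_0>0$ such that, for every $\xi\in(0,1)$, no randomized polynomial-time algorithm has the following property. For all large $d$ and every rational $d\times d$ TPDM with unit diagonal, it returns with probability at least $1/2$ a non-negative matrix $A$ satisfying*
$$|(AA^T)_{jk}-\sigma_{jk}|\le\varepsilon_0\quad(j\ne k),\qquad (AA^T)_{jj}\le d^{1-\xi}.$$

### 3.2 Factors that carry signatures

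We use three published results.

**(T1) Signatures** (Rompel, 1990; Goldreich, 2004, Chapter 6). If one-way functions exist, there is a signature scheme with polynomial-time key generation, stateless signing and deterministic verification. For security parameter $\lambda$, messages of at most $\lambda$ bits have signatures of a fixed polynomial length, and honestly produced signatures are valid. A polynomial-time forger that knows the public key and may request signatures has negligible probability of validly signing a message it did not request.

**(T2) Codes** (Justesen, 1972). For some $\eta_0\in(0,1/4)$, there are binary codes with polynomial-time encoding and polynomial-time correction of a fraction $\eta_0$ of errors.

**(T3) Proofs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007; see Chen and Williams, 2019, for this form). For every $\theta>0$ there is $\kappa\in(0,1)$ such that any Boolean circuit can be converted in polynomial time into a list of three-literal clauses, in its inputs and some auxiliary variables, with the following properties. Every accepted input extends in polynomial time to an assignment satisfying all clauses. If an assignment violates less than a fraction $\kappa$ of the clauses, its input part is within relative Hamming distance $\theta$ of an accepted input.

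We write bits as $\pm1$, with $+1$ meaning true.

**Lemma 3.2.** *For each $\eta\in(0,\eta_0]$ there is $\kappa\in(0,1)$ with the following property. Given a public key and a message length $m\le\lambda$, one can compute in polynomial time a list $\mathcal E$ of equations $\sum_bc_by_b=0$ in $y\in\{\pm1\}^N$, with integer coefficients and $\sum_b|c_b|\le6$, such that:*

1. *From a validly signed message $\mu\in\{\pm1\}^m$ with $\mu_1=1$, one can compute in polynomial time a solution of $\mathcal E$ whose first $m$ coordinates are $\mu$.*
2. *From any $\zeta\in\{\pm1\}^N$ that violates less than a fraction $\kappa$ of $\mathcal E$, one can compute in polynomial time a validly signed message within Hamming distance $\eta m$ of $\zeta_1\cdot(\zeta_1,\dots,\zeta_m)$.*

Let $y$ be a random solution of $\mathcal E$ with the same law as $-y$. Write $\Sigma(y)$ for the Gram matrix of the $2N$ random variables $\sqrt2\,\mathbf 1\{y_b=\pm1\}$. It is a TPDM with unit diagonal.

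Given a non-negative matrix with corresponding rows $g_b^\pm$, we attach to its $l$-th column a sign vector and a weight:
$$\zeta_b(l)=\begin{cases}+1&\text{if }g_b^+(l)\ge g_b^-(l),\\-1&\text{otherwise,}\end{cases}
\qquad p(l)=\frac{g_1^+(l)^2+g_1^-(l)^2}{2}.\tag{1}$$
The column is *readable* if $\zeta(l)$ violates less than a fraction $\kappa$ of $\mathcal E$.

**Lemma 3.3.** *If the Gram matrix of the rows is entrywise within $\varepsilon$ of $\Sigma(y)$, then the columns have total weight at least $1-\varepsilon$, and the unreadable columns have weight at most $1152\,\varepsilon/\kappa$.*

Any good decomposition therefore contains signed messages. This leads to Theorem 3.1. It does not yet limit a procedure that sees the data, because the data reveal signed messages too.

## 4 Statistical estimation

### 4.1 Polynomial rates

Let $R_i=\|X_i\|_\infty$, and let $\widetilde A$ have a column $un^{-1/2}X_i/R_i$ for each $i$ with $R_i>u$. This is the empirical benchmark of Kiriliouk and Zhou (2022, Section 4.2), taken with the maximum norm. It is efficient.

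**Theorem 4.1.** *Let the data come from a distribution in $\mathcal M_d$.*

1. *There is a fitting procedure, not required to be efficient, that satisfies $L_{\max}\le C\sqrt{\log(nd)/n}$ with high probability for $d\le e^{\sqrt n}$.*
2. *Fix $\gamma<1$ and take $u=d^{1/3}n^{1/6}$. For $d\le n^\gamma$, with high probability $L_{\max}(\widetilde A)\le C(d/n)^{1/3}\log n$.*

By Lemma 2.1, $L_\Sigma$ also decays like a power of $n$ in both cases.

### 4.2 An efficient estimator for high dimensions

For larger $d$, we discard the radius and transform each entry of the data separately. For $u,T>0$, put
$$\psi(v)=T^{-1/2}\sin(\pi v/T)\,\mathbf 1\{0\le v\le T\},\qquad h(x)=x\,\psi(\log(x/u)),$$
with $h(0)=0$. The function $\psi$ is the sine taper of spectral analysis (Riedel and Sidorenko, 1995). Define the $d\times n$ matrix $\widehat A$ by
$$\widehat a_{ji}=n^{-1/2}h(X_{ij}).$$
Then $\widehat A\widehat A^T$ is a completely positive estimate of the TPDM, and no decomposition step is needed.

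The data need not be exactly max-stable. It suffices that, for the exponent measure $\nu$ of some member of $\mathcal M_d$, all $j,k$ and all $x,x'\ge1$,
$$\big|\mathbb P[X_j>x,X_k>x']-\nu\{y:y_j>x,\ y_k>x'\}\big|\le K\min(x,x')^{-2-\rho}.\tag{2}$$
Every member of $\mathcal M_d$ satisfies (2) with $K=\rho=2$, by inclusion–exclusion and the bound $0\le e^{-a}-1+a\le a^2/2$.

**Theorem 4.2.** *Suppose that $X$ has continuous margins and satisfies (2), with fixed $K$ and $\rho\in(0,2]$. Take $u=n^{1/16}$ and $T=(\rho/4)\log u$. For $d\le e^{\sqrt n}$, with high probability,*
$$L_\Sigma(\widehat A)\le\frac{\pi^2}{T^2}+Cn^{-\rho/32},\qquad L_{\max}(\widehat A)\le\frac4T+Cn^{-\rho/32}.$$

### 4.3 The logarithmic rates are optimal

**Theorem 4.3.** *Assume that one-way functions exist, and fix $\gamma>1$. There is $c=c(\gamma)>0$ such that the following holds for every efficient fitting procedure. Whenever $n^\gamma\le d\le e^{\sqrt n}$, there is a max-linear distribution in $\mathcal M_d$ with at most $d$ factors under which, with high probability,*
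$$L_\Sigma\ge\frac{c}{(\log n)^2}\qquad\text{and}\qquad L_{\max}\ge\frac c{\log n}.$$
*The same holds when the distribution is drawn by a randomized polynomial-time algorithm that does not depend on the procedure.*

The hard model is built as follows. Let $\Omega=\{\pm1\}^m$, where $2^m$ is somewhat larger than $n\log d$. Draw a pair of keys and sign every message $\mu\in\Omega$ with $\mu_1=1$. Let $z(\mu)$ be the solution from Lemma 3.2, and put
$$y(\omega)=\omega_1\,z(\omega_1\omega),\qquad\omega\in\Omega.$$
Then $y(\omega)$ solves $\mathcal E$, its first $m$ coordinates are $\omega$, and $y(-\omega)=-y(\omega)$.

Take one factor $Z_\omega$ for each $\omega\in\Omega$. The components of the model are
$$X_B=|B|^{-1/2}\max_{\omega\in B}Z_\omega,\tag{3}$$
where $B$ ranges over two families of sets:

- the *halves* $B_b^\pm=\{\omega:y_b(\omega)=\pm1\}$ for $1\le b\le N$, each with $2^{m-1}$ elements;
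- the *subcubes* obtained by fixing coordinates $1,\dots,r$ and $b$ of $\omega$, for $0\le r<b\le m$.

There are fewer than $2^{m+2}$ subcubes. Those with $r=0$ are halves, and we use a single component for both roles. We repeat a component as often as needed to reach dimension $d$.

Each observation of the halves depends on only a few of the largest factors, so the sample reveals few signatures. The subcubes link the first $m$ pairs of halves to the singletons through $m-1$ successive splittings. We show that a fit can alter each splitting by only $O(\min\{L_\Sigma^{1/2},L_{\max}\})$. If this is a small multiple of $1/m$, the readable columns must spread over most of $\Omega$, and one of them carries a new signature.

**Remark 4.4.** The singletons are among the subcubes, so every factor has a pure variable. Listing them first and appending zero columns makes the coefficient matrix square and lower triangular. Theorem 4.3 therefore applies even within the triangular class studied by Kiriliouk and Zhou (2022).

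The restriction to max-linear fits is inessential.

**Corollary 4.5.** *Theorem 4.3 also holds for efficient procedures that return any member of $\mathcal M_d$ together with a polynomial-time simulator for it.*

Finally, the cryptographic assumption cannot be removed from the last sentence of Theorem 4.3.

**Proposition 4.6.** *Suppose that one-way functions do not exist. Let the squared coefficients of a max-linear member of $\mathcal M_d$ be rational numbers drawn by a randomized algorithm in time polynomial in $n$. Then some efficient procedure satisfies $L_{\max}\le C\sqrt{\log(nd)/n}$ with probability at least $0.9$, for infinitely many $n$.*

## 5 Discussion

Efficient fitting to pairwise tail dependence remains consistent in dimensions far above the sample size, and the estimator $\widehat A$ does it at the best possible rate. That rate is slow even though the data contain enough information for a much faster one. More factors, a different estimator of the TPDM, or another family of simulable max-stable models cannot improve it in the worst case.

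The choice of pairwise summary matters. If $h(x)$ is replaced by $u\mathbf 1\{x>u\}$, condition (2) and Hoeffding's inequality show that the fit matches all coefficients $\chi_{jk}=\int\min(w_j^2,w_k^2)\,dH$ at a polynomial rate. These coefficients compare components at a common threshold. The TPDM and $L_{\max}$ also compare them at different thresholds, which is what the lower bound exploits.

The hard models are artificial, and faster rates are possible under structural assumptions. We have treated the margins as known, and the constants in Theorems 4.2 and 4.3 do not match. The behaviour in the transition region $d=n^{1+o(1)}$ remains open.

## Supplementary material: proofs

Two observations are used repeatedly.

**(O1)** Suppose that two families of vectors have Gram matrices entrywise within $\varepsilon$. If a linear combination with coefficients $\alpha_i$ vanishes for one family, its norm for the other is at most $\sqrt\varepsilon\sum_i|\alpha_i|$.

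**(O2)** The loss $L_{\max}$ exceeds the largest error on the grid $(s,t)\in\{0,1/n,\dots,1\}^2$ by at most $2/n$. Indeed, $\ell^A_{jk}$ is monotone, and $\ell_{jk}$ is 1-Lipschitz in each argument.

### Proof of Lemma 2.1

For $a,b\ge0$,
$$\sqrt{ab}=\frac12\int_0^1\{\min(t^2a,b)+\min(a,t^2b)\}\,\frac{dt}{t^2}.$$
Moreover,
$$\int\min(t^2w_j^2,w_k^2)\,dH=\ell_{jk}(t^2,0)+\ell_{jk}(0,1)-\ell_{jk}(t^2,1).$$
Put $\varepsilon=L_{\max}(A)$. The true and fitted values of the last quantity differ by at most $3\varepsilon$, and both lie in $[0,2t^2]$. The same holds with $j$ and $k$ exchanged. Hence
$$L_\Sigma(A)\le\int_0^\infty\min(2,3\varepsilon t^{-2})\,dt=2\sqrt{6\varepsilon}\le5\sqrt\varepsilon.\qquad\square$$

### Proof of Lemma 3.2

Let the code from (T2) encode a message and its signature in $M$ bits. Consider the circuit with $2mM$ inputs that accepts exactly the following strings: $M$ copies of a message $\mu$, followed by $m$ copies of the codeword of $\mu$ and a valid signature of $\mu$. It has polynomial size, since it can decode, re-encode and verify.

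Apply (T3) with $\theta=\eta/2$. In the resulting clauses, identify all copies of each input bit, and list the $m$ message bits first. For each clause with literals $e_1,e_2,e_3$, introduce two new variables $v,v'$ and the equation
$$e_1+e_2+e_3=y_1+v+v'.$$
When $y_1=1$, this can be solved for $v,v'\in\{\pm1\}$ exactly when the clause is satisfied. This proves part 1.

For part 2, the vector $\zeta_1\zeta$ satisfies the same equations as $\zeta$ and has first coordinate $1$. It thus violates less than a fraction $\kappa$ of the clauses. Its expanded input part is therefore within Hamming distance $\eta mM$ of an accepted input. It follows that its message part has at most $\eta m$ errors and its codeword part at most $\eta M$ errors. Decoding recovers the signed message. $\square$

### Proof of Lemma 3.3

The total weight is the average of two diagonal entries of the Gram matrix, so it is at least $1-\varepsilon$.

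Put $F_b=(g_b^++g_b^-)/\sqrt2$ and $D_b=(g_b^+-g_b^-)/\sqrt2$. In the family defining $\Sigma(y)$, these combinations equal $1$ and $y_b$. For each equation of $\mathcal E$, (O1) gives
$$\|F_b-F_1\|_2\le2\sqrt{2\varepsilon},\qquad\Big\|\sum_bc_bD_b\Big\|_2\le6\sqrt{2\varepsilon}.$$
Coordinatewise, $|\zeta_bF_b-D_b|=\sqrt2\min(g_b^+,g_b^-)$. The norm of this vector is at most $\sqrt{2\langle g_b^+,g_b^-\rangle}\le\sqrt{2\varepsilon}$. Consequently,
$$\Big\|F_1\sum_bc_b\zeta_b\Big\|_2\le(6+6+12)\sqrt{2\varepsilon}.$$
Since $p\le F_1^2$ and $\sum_bc_b\zeta_b$ is an integer, the columns violating this equation have weight at most $1152\,\varepsilon$. Average over the equations and apply Markov's inequality. $\square$

### Proof of Theorem 3.1

Use Lemma 3.2 with $m=\lambda$ and $\eta=\eta_0$. Choose a positive rational $\varepsilon_0\le10^{-4}\kappa$, and put $D=2N$. From an algorithm with the stated property, we construct a forger.

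The forger requests signatures of $M=D^8$ independent uniform messages with $\mu_1=1$, and computes the solutions $z^1,\dots,z^M$. Let $S=\Sigma(y)$, where $y$ is uniform on the list $\pm z^1,\dots,\pm z^M$. Each entry of $S$ is the proportion of indices $i$ for which some product $z^i_bz^i_{b'}$ has a prescribed sign. Given the keys, it is an average of $M$ independent, identically distributed indicators.

Let $U$ be symmetric with zero diagonal, with independent entries above the diagonal that are uniform on the multiples of $1/M$ in $[0,\varepsilon_0/D]$. Set
$$\Sigma=\frac{S+\varepsilon_0I+U}{1+\varepsilon_0}.$$
The matrix $\varepsilon_0I+U$ is non-negative and diagonally dominant. It is therefore a non-negative combination of matrices $(e_j+e_k)(e_j+e_k)^T$ and $e_je_j^T$, where the $e_j$ are unit coordinate vectors. Hence $\Sigma$ is a rational TPDM with unit diagonal, entrywise within $\varepsilon_0$ of $S$.

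Repeat each component $R=D^{\lceil2/\xi\rceil}$ times, so that $d=DR$. Run the algorithm and average the $R$ output rows in each group. If the algorithm succeeds, the Gram matrix of these averages differs from $\Sigma$ by at most
$$\varepsilon_0+(1+d^{1-\xi})/R\le\varepsilon_0+2/D.$$
For large $\lambda$, it is thus within $3\varepsilon_0$ of $S$, and Lemma 3.3 provides a readable column. Decode the first such column. With probability at least $1/2$ this yields a validly signed message, computed from the public key and $\Sigma$ alone.

It remains to show that the message is new. For the analysis only, form $S'$ and $\Sigma'$ from an independent batch of signed messages under the same keys. Given both batches, the total variation distance between the laws of $\Sigma$ and $\Sigma'$ is at most
$$\frac D{\varepsilon_0}\sum_{j<k}|S_{jk}-S'_{jk}|.$$
Its expectation is at most $D^3/(\varepsilon_0\sqrt M)=o(1)$. A message computed from $\Sigma'$ and the public key is independent of the first batch of messages, so it belongs to that batch with probability at most $M2^{1-\lambda}=o(1)$. The forger therefore succeeds with probability at least $1/2-o(1)$, contradicting (T1). $\square$

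### Proof of Theorem 4.1

*Part 1.* Define
$$\widehat\ell_{jk}(s,t)=-\log\Big(\frac1n\#\{i:sX_{ij}^2\le1,\ tX_{ik}^2\le1\}\Big).$$
The proportion has mean $e^{-\ell_{jk}(s,t)}\ge e^{-2}$. By Hoeffding's inequality and a union bound, with high probability
$$|\widehat\ell_{jk}-\ell_{jk}|\le r_n:=C\sqrt{\log(nd)/n}$$
for all pairs and all grid points in (O2).

Say that $A$ *passes* if $|\ell_{jk}^A-\widehat\ell_{jk}|\le2r_n$ at all these points. On the event above, some rational matrix passes, because $H$ is a weak limit of finitely supported measures. On the same event, every passing matrix has $L_{\max}\le3r_n+2/n$. Return the first passing matrix in a fixed enumeration, or zero if there is none.

*Part 2.* Fix $j,k,s,t$, and put
$$\Phi(y)=\max(sy_j^2,ty_k^2),\qquad G(y)=u^2\,\Phi(y)\,\|y\|_\infty^{-2}\,\mathbf 1\{\|y\|_\infty>u\}.$$
Then $\ell_{jk}^{\widetilde A}(s,t)=n^{-1}\sum_iG(X_i)$ and $\int G\,d\nu=\ell_{jk}(s,t)$.

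In the Poisson representation of $X$, call a point *large* if its norm exceeds $u$. The number of large points has mean $\Lambda\le d/u^2$. If $y$ is the only large point, then $G(X)\ge G(y)$. Hence $\mathbb EG(X)\ge e^{-\Lambda}\ell_{jk}(s,t)$.

Let $X'$ be the componentwise maximum of the points that are not large. It is independent of the large points, and
$$G(X)\le\sum_{y\text{ large}}G(y)+\Phi(X')\,\mathbf 1\{\text{some point is large}\}.$$
Also, $\mathbb E\Phi(X')\le2\,\mathbb E\min(X_j^2,u^2)\le2(1+2\log u)$. The bias is therefore at most $C\Lambda\log n\le C(d/n)^{1/3}\log n$.

For large $n$ we have $0\le G\le u^2$ and $\mathbb EG(X)\le3$. Bernstein's inequality and a union bound control the sampling error at all pairs and grid points by
$$C\big\{\sqrt{u^2\log n/n}+u^2\log n/n\big\}.$$
Since $u^2/n=(d/n)^{2/3}$, (O2) completes the proof. $\square$

### Proof of Theorem 4.2

The fitted quantities are sample means of
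$$h(X_j)h(X_k)\qquad\text{and}\qquad\max\{sh(X_j)^2,th(X_k)^2\}.$$
For large $n$, both lie in $[0,M]$, where $M=u^2e^{2T}=u^{2+\rho/2}\le n^{3/16}$. By Hoeffding's inequality, with high probability all sampling errors on the grid are at most $CM\sqrt{\log(nd)/n}\le Cn^{-1/16}$.

Next we replace expectations by integrals against $\nu$. The function $h$ is unimodal, so each set $\{h>a\}$ with $a\ge0$ is an interval in $[u,\infty)$. By (2), the probability and the $\nu$-measure of a product of two such intervals differ by at most $4Ku^{-2-\rho}$. This covers single intervals too, by taking $j=k$. Integrate over the levels, using inclusion–exclusion for the maximum. The replacement costs at most $12KMu^{-2-\rho}=12Kn^{-\rho/32}$.

It remains to compute the integrals. We have $2\int\psi^2=1$ and $\int(\psi')^2=\pi^2/(2T^2)$. Hence
$$0\le1-2\int\psi(v)\psi(v+a)\,dv=\int\{\psi(v+a)-\psi(v)\}^2dv\le\frac{\pi^2a^2}{2T^2}.$$
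In polar coordinates, with $v=\log(r/u)$,
$$\int h(y_j)h(y_k)\,d\nu=\int w_jw_k\cdot2\int\psi(v+\log w_j)\,\psi(v+\log w_k)\,dv\,dH .$$
Since $ab\log^2(a/b)\le(a-b)^2$ and $\int(w_j-w_k)^2dH\le2$, this is within $\pi^2/T^2$ of $\sigma_{jk}$.

For the maximum, put $\varphi=2\psi^2$. This is a probability density with $\int|\varphi'|=4/T$. The relevant integral is
$$\iint\max\{sw_j^2\varphi(v+\log w_j),\ tw_k^2\varphi(v+\log w_k)\}\,dv\,dH .$$
If $w_j\ge w_k>0$, replace the second shift by the first. The inner integral becomes $\max(sw_j^2,tw_k^2)$, and it changes by at most
$$\frac4T\,w_k^2\log(w_j/w_k)\le\frac4T\,w_jw_k .$$
The case $w_k\ge w_j>0$ is symmetric, and there is no error when $w_jw_k=0$. The total error is at most $4\sigma_{jk}/T\le4/T$. Apply (O2). $\square$

### Proof of Theorem 4.3

For a fit to model (3), let $g_B$ be the row belonging to $B$, and put $p_B(l)=g_B(l)^2$. Write
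$$\delta=\min\{L_\Sigma^{1/2},L_{\max}\}.$$

**Lemma S.1.** *Suppose that $\delta\le1$, and let $B,B',B''$ index components.*

1. *We have $|\,\|p_B\|_1-1|\le\delta$.*
2. *If $B'$ and $B''$ are disjoint, then $\|\min(p_{B'},p_{B''})\|_1\le3\delta$.*
3. *If also $|B'|=|B''|$ and $B=B'\cup B''$, then $\|p_B-(p_{B'}+p_{B''})/2\|_1\le13\delta$.*

*Proof.* Part 1 is immediate.

Suppose first that $L_\Sigma=\delta^2$. Part 2 follows from $\min(p_{B'},p_{B''})\le g_{B'}g_{B''}$. For part 3, put $v=(g_{B'}+g_{B''})/\sqrt2$. By (O1), $\|g_B-v\|_2\le(1+\sqrt2)\delta$. Also, $\|g_B+v\|_2\le2+\sqrt2$. The Cauchy–Schwarz inequality gives $\|p_B-v^2\|_1\le9\delta$. Finally, $v^2-(p_{B'}+p_{B''})/2=g_{B'}g_{B''}$, whose sum is at most $\delta^2$.

Now suppose that $L_{\max}=\delta$. The true value $\ell_{B'B''}(1,1)=2$ and part 1 give part 2. The true value $\ell_{BB'}(1,\frac12)=1$ gives $\|(p_{B'}/2-p_B)_+\|_1\le2\delta$, and likewise for $B''$. For $e=(p_{B'}+p_{B''})/2-p_B$ we have
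$$e_+\le(p_{B'}/2-p_B)_++(p_{B''}/2-p_B)_++\tfrac12\min(p_{B'},p_{B''}).$$
Thus $\|e_+\|_1\le11\delta/2$, and $\|e\|_1=2\|e_+\|_1-\sum_le(l)\le13\delta$. $\square$

*Step 1: parameters.* Fix a rational $\gamma'\in(1,\gamma)$. Choose $\eta\in(0,\eta_0]$ such that
$$\gamma'\{1-\operatorname{Ent}(2\eta)\}>1,\tag{4}$$
where $\operatorname{Ent}$ is the binary entropy in bits. Put $m=\lceil\gamma'\log_2(n\log d)\rceil$. In the stated range of $d$, we have $m\le C_\gamma\log n$ and $2^m=o(d)$.

Take $\lambda=\lceil d^\beta\rceil$, with a rational $\beta>0$ so small that $N\le\sqrt d$ for large $d$. Then, for large $n$, we have $m\le\lambda$ and $2^{m+2}+2N\le d$. The model (3) is well defined and can be drawn in time polynomial in $d$.

*Step 2: the sample needs few signatures.* Let $Z_{i\omega}$ be the factors of the $i$-th observation, and define
$$Q=\Big\{\omega_1\omega:\ Z_{i\omega}^2>\frac{2^{m-1}}{3\log d}\text{ for some }i\le n\Big\}.$$
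Since $\mathbb P[Z_{i\omega}^2>a]\le1/a$, we have $\mathbb E|Q|\le6n\log d$. By (4) and Markov's inequality, with high probability
$$4|Q|\,2^{-\{1-\operatorname{Ent}(2\eta)\}m}\le0.1.\tag{5}$$

Each component satisfies $\mathbb P[X_B^2\le1/(3\log d)]=d^{-3}$. Outside an event of probability at most $nd^{-2}$, every maximum over a half is therefore attained at some $\omega$ with $\omega_1\omega\in Q$. The subcubes do not depend on the signatures.

A forger can thus draw the factors, request signatures only for $Q$, and reproduce the sample with high probability. Polynomially many random bits suffice to reproduce the digits read by the procedure with high probability, because the Fréchet distribution has a bounded density and polynomial tail. The forger then runs the procedure, decodes every readable column, and outputs a signed message outside $Q$ if it finds one.

*Step 3: an accurate fit contains a new signature.* Suppose that (5) holds and that
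$$\delta\le\frac{\eta}{100m}.\tag{6}$$
Define a measure on pairs of a true factor and a fitted column by
$$\Gamma(\omega,l)=2^{-m}p_{\{\omega\}}(l).$$
Its total mass is at least $1-\delta$.

Fixing the first free coordinate splits each non-singleton subcube in our family into two equal subcubes in the family. By induction and Lemma S.1, a subcube $B$ with $2^r$ elements satisfies
$$\Big\|p_B-2^{-r}\sum_{\omega\in B}p_{\{\omega\}}\Big\|_1\le13r\delta .$$
In particular, for $b\le m$ and $\tau\in\{\pm1\}$,
$$\Big\|\tfrac12p_{B_b^\tau}-\sum_{\omega:\,\omega_b=\tau}\Gamma(\omega,\cdot)\Big\|_1\le7m\delta.\tag{7}$$
Define $\zeta(l)$ and $p(l)$ by (1), using the rows of the halves. We bound the $\Gamma$-mass of three sets of pairs $(\omega,l)$.

(a) *The column is unreadable.* The true TPDM of the halves is $\Sigma(y(\omega))$ with $\omega$ uniform, and $L_\Sigma\le5\sqrt\delta$ by Lemma 2.1. By (7) with $b=1$, the column marginal of $\Gamma$ is within $14m\delta$ of $p$. Lemma 3.3 bounds the mass of this set by
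$$5760\sqrt\delta/\kappa+14m\delta\le0.1$$
for large $n$.

(b) *The vectors $(\zeta_1(l),\dots,\zeta_m(l))$ and $\omega$ differ in more than $\eta m$ places.* If $\zeta_b(l)\neq\tau$, then $p_{B_b^\tau}(l)$ is the smaller of the two numbers $p_{B_b^\pm}(l)$. By (7) and Lemma S.1,
$$\Gamma\{\zeta_b(l)\ne\omega_b\}\le\tfrac12\|\min(p_{B_b^+},p_{B_b^-})\|_1+14m\delta\le16m\delta .$$
Averaging over $b\le m$ and applying Markov's inequality bounds the mass by $16m\delta/\eta\le0.16$.

(c) *The vector $\omega$ is within distance $2\eta m$ of $Q\cup(-Q)$.* There are at most $2|Q|\,2^{\operatorname{Ent}(2\eta)m}$ such vectors, each of mass at most $2\cdot2^{-m}$. By (5), the total is at most $0.1$.

Some pair $(\omega,l)$ lies in none of these sets. By Lemma 3.2, its column yields a validly signed message within distance $2\eta m$ of $\omega$ or $-\omega$. Since the pair is not in (c), this message is not in $Q$, and the forger succeeds.

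*Step 4: conclusion.* The forger runs in time polynomial in $d$, hence in $\lambda$. Only polynomially many triples $(n,d,m)$ belong to a given $\lambda$, so it can choose one at random. By (T1), its success probability is negligible uniformly over these triples. Steps 2 and 3 then show that (6) has probability $o(1)$, over the random model, the sample and the procedure.

Thus $\delta>\eta/(100m)$ with high probability. Since $m\le C_\gamma\log n$, both lower bounds follow. Averaging over the keys and signatures gives a fixed model with the same property. $\square$

### Proof of Corollary 4.5

Draw $d^2$ observations from the fitted distribution and compute $\widetilde A$ from them. By Theorem 4.1 and Lemma 2.1, with high probability both of its losses relative to the fitted distribution are $O(d^{-1/7})=o((\log n)^{-2})$. The combined procedure is efficient and returns a max-linear model. Apply Theorem 4.3 and the triangle inequality, reducing $c$ if necessary. $\square$

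### Proof of Proposition 4.6

Consider the polynomial-time function that uses its input bits to draw the model and a rounded sample from it. Let it output the sample, together with one bit recording whether the model passes the test in the proof of Theorem 4.1. With high probability the bit says "pass", and every passing matrix has $L_{\max}\le3r_n+2/n$. Extend the function to all input lengths by ignoring surplus bits.

If one-way functions do not exist, neither do weak one-way functions, by Yao's amplification theorem (Goldreich, 2001, Section 2.3). Some polynomial-time algorithm therefore inverts this function with probability at least $0.99$ for infinitely many input lengths.

Apply that algorithm to the observed sample and the bit "pass", trying the polynomially many input lengths that belong to $n$. Any preimage supplies a matrix that passes the test. Return this matrix. $\square$

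## References

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M. and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing* 36, 889–974.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

Boulin, A. and Bücher, A. (2025). Structured linear factor models for tail dependence. arXiv:2507.16340.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Chen, L. and Williams, R. R. (2019). Stronger connections between circuit analysis and circuit lower bounds, via PCPs of proximity. *Computational Complexity Conference*.

Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. *Biometrika* 106, 587–604.

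de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Dickinson, P. J. C. and Gijben, L. (2014). On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications* 57, 403–415.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM* 54, Article 12.

Dwork, C., Naor, M., Reingold, O., Rothblum, G. N. and Vadhan, S. (2009). On the complexity of differentially private data release: efficient algorithms and hardness results. *Symposium on Theory of Computing*.

Fougères, A.-L., Mercadier, C. and Nolan, J. P. (2013). Dense classes of multivariate extreme value distributions. *Journal of Multivariate Analysis* 116, 109–129.

Ghita, L., Desai, D., Goldberg, J. and Enzmann, R. Y. (2026). Low-rank dependence decomposition via accelerated symmetric non-negative matrix factorization. arXiv:2607.24518.

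Goldreich, O. (2001, 2004). *Foundations of Cryptography*, Volumes I and II. Cambridge University Press.

Janßen, A., Neblung, S. and Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* 26, 747–785.

Justesen, J. (1972). A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory* 18, 652–656.

Kiriliouk, A. and Zhou, C. (2022). Estimating probabilities of multivariate failure sets based on pairwise tail dependence coefficients. arXiv:2210.12618.

Larsson, M. and Resnick, S. I. (2012). Extremal dependence measure and extremogram: the regularly varying case. *Extremes* 15, 231–256.

Regev, O. (2013). Entropy-based bounds on dimension reduction in $L_1$. *Israel Journal of Mathematics* 195, 825–832.

Riedel, K. S. and Sidorenko, A. (1995). Minimum bias multiple taper spectral estimation. *IEEE Transactions on Signal Processing* 43, 188–195.

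Rompel, J. (1990). One-way functions are necessary and sufficient for secure signatures. *Symposium on Theory of Computing*.

Ullman, J. and Vadhan, S. (2011). PCPs and the hardness of generating private synthetic data. *Theory of Cryptography Conference*.
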